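\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\ii}{\mathsf i}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\cK}{\mathcal K}
\newcommand{\cP}{\mathcal P}

\begin{document}

\title{Asymptotic expansions of every order for the independence test\\ based on center-outward ranks and signs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Shi, Drton and Han showed that, under independence, the distance covariance of center-outward ranks and signs has a weighted chi-square limit. We strengthen this limit theorem to a complete asymptotic expansion in powers of $1/n$. Suppose that one of the two vectors has dimension at least two, and that its grid has polynomially many radii and two rays bounded away from collinearity. Then, for every $k$, the first $k$ terms approximate the null distribution function with uniform error $O(n^{-k})$. The dimensions may grow arbitrarily with $n$. This yields critical values that need no permutations and have size error $O(n^{-k})$. For two scalar variables the expansion holds with error $O(n^{-4})$, and no continuous approximation does better. The results come from a general expansion for double-indexed permutation statistics. The statistic is discrete, and the role of Cram\'er's condition is taken by a finite-difference argument along the rays of the grid.
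\end{abstract}

\section{Introduction}

Let $X\in\R^p$ and $Y\in\R^q$ be random vectors, each with an absolutely continuous distribution, and suppose that $n$ independent copies of $(X,Y)$ are observed. We study the calibration of a rank test of
\[
H_0:\ X\text{ and }Y\text{ are independent}.
\]

Distance covariance (Sz\'ekely et al., 2007) detects every form of dependence, but its null law involves the unknown marginals. Shi, Drton and Han (2022), hereafter SDH, obtained a distribution-free statistic $\widehat M_n$ by evaluating it at the center-outward ranks and signs of Hallin et al.\ (2021). Deb and Sen (2023) independently made a similar proposal. The main theorem of SDH, their Theorem 3.1, states that for fixed $p,q$ and under $H_0$,
\begin{equation}\label{eq:SDH}
\widehat M_n\ \xrightarrow{\ d\ }\ \sum_{r\ge1}\lambda_r(\xi_r^2-1),
\end{equation}
where the $\xi_r$ are independent standard Gaussian variables and the weights depend only on $p$ and $q$. A critical value taken from this limit gives size $\alpha+o(1)$. Shi, Hallin, Drton and Han (2022) extended the limit theory to score functions, other kernels and contiguous alternatives.

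Finer approximations are known in two neighboring settings. The first is that of permutation statistics with a Gaussian limit. Here there are Berry--Esseen bounds (Bolthausen, 1984; Bolthausen and G\"otze, 1993; Zhao et al., 1997) and moderate deviation theorems (Liu, Shao and Xu, 2026). For linear rank statistics there are also Edgeworth expansions with two correction terms (Bickel and van Zwet, 1978; Does, 1983; Schneller, 1989). Tail bounds for double-indexed statistics are given by Zou et al.\ (2026).

The second setting is that of degenerate statistics of independent observations. G\"otze (1979) obtained the rate $n^{-1+\epsilon}$ and, under an additional smoothness condition, asymptotic expansions. Bentkus and G\"otze (1999) obtained the rate $1/n$ for kernels with enough nonzero eigenvalues. Recent work includes bounds in terms of the spectral rank (Liu, Liu, Shao, Shi and Xu, 2026) and null approximations for generalized distance covariance (Edelmann, 2026).

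The order $1/n$ is a natural barrier. A quadratic statistic may lie on a lattice of span $1/n$ however large the rank of its kernel, and expansions that go further usually assume a condition of Cram\'er type. A rank statistic on a deterministic grid has no continuous component that could supply such a condition. This raises the following question: can the null law of $\widehat M_n$ be approximated beyond the order $1/n$, and if so, how far?

We show that in the multivariate case it can be approximated to every order:
\[
\sup_x\Big|P(\widehat M_n\le x)-\sum_{j<k}n^{-j}F_j(x)\Big|=O(n^{-k})\qquad\text{for every }k.
\]
Here $F_0$ is a weighted chi-square distribution function, and the $F_j$ are uniformly bounded functions given by Gaussian integrals that depend only on the grids. The result holds under a mild condition on one of the grids, which the explicit construction of SDH satisfies, and the dimensions may vary freely with $n$. When $p=q=1$, the best accuracy of a continuous approximation is exactly of order $n^{-4}$, and four terms attain it. We know of no earlier expansion with a proved remainder for permutation statistics of this type.

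Section \ref{sec:ranks} recalls the ranks, and Section \ref{sec:test} states the results for the test. Section \ref{sec:theory} gives the general theorem for permutation statistics, and Section \ref{sec:comp} explains how its terms are evaluated. Proofs are in the appendix.

\paragraph{Notation.}
We write $[n]=\{1,\dots,n\}$, $\ii$ for the imaginary unit, and $H=I_n-\mathbf 1\mathbf 1^\top/n$. The $r$th largest eigenvalue and singular value of a matrix are $\lambda_r(\cdot)$ and $\mathrm s_r(\cdot)$. Dependence on $n$ is usually suppressed, and statements are meant for $n$ large. Positive constants $c,C$ do not depend on $n$ and may change from line to line. A quantity is \emph{negligible}, written $O(n^{-\infty})$, if it is $O(n^{-k})$ for every $k$. For a function $g$ of an $n\times n$ matrix $x$ and a cell $\alpha\in[n]^2$, we put $\partial_\alpha=\partial/\partial x_\alpha$ and
\[
|g|_l=\sup_x\max_{\alpha_1,\dots,\alpha_l}|\partial_{\alpha_1}\cdots\partial_{\alpha_l}g(x)|.
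\]

\section{Center-outward ranks and signs}\label{sec:ranks}

We use the grids of Hallin et al.\ (2021) and SDH.

\begin{definition}
Write $n=n_Rn_S+n_0$ with $0\le n_0<\min(n_R,n_S)$, and let $r_1,\dots,r_{n_S}$ be distinct unit vectors in $\R^d$, called rays. The \emph{grid} consists of $n_0$ copies of the origin and the points $jr_l/(n_R+1)$, $j\in[n_R]$, $l\in[n_S]$. For $d=1$, the rays are $\pm1$ and $n_R=\lfloor n/2\rfloor$. The \emph{empirical center-outward distribution function} $\mathbf F^{(n)}_\pm$ of $n$ data points is the bijection onto the grid that minimizes the sum of squared distances.
\end{definition}

Let $u_1,\dots,u_n\in\R^p$ be the grid used for $X$, and $v_1,\dots,v_n\in\R^q$ the grid used for $Y$. Each has its own factorization of $n$. Throughout we assume that $n_R\to\infty$ for both. The expansion of every order needs one more condition.

\begin{itemize}
\item[(G)] There is a constant $\gamma>0$ such that the grid of $X$ has $n_R\ge n^\gamma$ and has two rays with $|r_1\cdot r_2|\le1-\gamma$.
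\end{itemize}

Condition (G) forces $p\ge2$; the roles of $X$ and $Y$ may of course be exchanged. The requirement on the rays holds whenever they become uniform on the sphere, as SDH assume. The factorization given in their Appendix B has $n_R\ge\lfloor\sqrt n\rfloor$.

\begin{proposition}[Distribution-freeness; Hallin et al., 2021, Proposition 2.5]\label{prop:free}
For independent copies $X_1,\dots,X_n$ of an absolutely continuous random vector, $[\mathbf F^{(n)}_\pm(X_i)]_{i=1}^n$ is uniformly distributed over the permutations of the grid.
\end{proposition}

\section{A higher-order calibration of the test}\label{sec:test}

\begin{definition}[The statistic of SDH]
Let $d_{ij}=\|\mathbf F^{(n)}_{X,\pm}(X_i)-\mathbf F^{(n)}_{X,\pm}(X_j)\|$, $d_{i+}=\sum_{j\ne i}d_{ij}$ and $d_{++}=\sum_id_{i+}$. Define $e_{ij},e_{i+},e_{++}$ in the same way from the $Y_i$. Then
\begin{equation}\label{eq:M}
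\widehat M_n=\frac1{n-3}\Big\{\sum_{i\ne j}d_{ij}e_{ij}-\frac2{n-2}\sum_id_{i+}e_{i+}+\frac{d_{++}e_{++}}{(n-1)(n-2)}\Big\}.
\end{equation}
\end{definition}

This is $n$ times the unbiased sample distance covariance, in the form given by Huo and Sz\'ekely (2016, Lemma 3.1). To describe its null law, put
\[
A=-\tfrac n{n-3}H\big[\|u_i-u_j\|\big]H,\qquad B=-H\big[\|v_i-v_j\|\big]H,\qquad
\ell_{ij}=-\tfrac n{n-2}\big(A_{ii}-\tfrac{\tr A}n\big)\big(B_{jj}-\tfrac{\tr B}n\big).
\]
For an $n\times n$ matrix $x$, let
\begin{equation}\label{eq:QR}
Q(x)=\frac1n\tr(AxBx^\top)-\frac{\tr A\,\tr B}{n(n-1)},\qquad R(x)=\frac1n\sum_{i,j}\ell_{ij}x_{ij}.
\end{equation}
Let $\sigma$ be a uniform permutation of $[n]$, and let $\Pi$ be its matrix, $\Pi_{ij}=1\{\sigma_i=j\}$.

\begin{proposition}\label{prop:rep}
Under $H_0$, $\widehat M_n$ has the law of $W=Q(\Pi)+R(\Pi)$.
\end{proposition}

The matrix $G=H\Xi H/\sqrt{n-1}$, where $\Xi$ has independent standard Gaussian entries, has the same covariances as $\Pi$. The expansion replaces $\Pi$ by $G$ and corrects for the higher joint cumulants $\kappa(\cdot,\dots,\cdot)$ of the entries of $\Pi$.

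\begin{definition}[Terms of the expansion]\label{def:terms}
Define differential operators $\cK_m$ and $\cP_a$ by
\[
\cK_m=\sum_{\alpha_1,\dots,\alpha_m}\kappa(\Pi_{\alpha_1},\dots,\Pi_{\alpha_m})\,\partial_{\alpha_1}\cdots\partial_{\alpha_m},\qquad
\exp\Big(\sum_{m\ge3}\frac{z^{m-2}\cK_m}{m!}\Big)=\sum_{a\ge0}z^a\cP_a,
\]
the second identity being one of formal power series. For $j\ge0$, put
\begin{equation}\label{eq:fj}
f_j(t)=n^j\sum_{a+b=2j}\frac1{b!}\,E\Big[\cP_a\big\{(\ii tR)^be^{\ii tQ}\big\}(G)\Big].
\end{equation}
Let $F_j$ be the function with $F_j(-\infty)=0$ and $\int e^{\ii tx}\,dF_j(x)=f_j(t)$, and let $F^{[k]}=\sum_{j<k}n^{-j}F_j$.
\end{definition}

In particular, $F_0$ is the distribution function of
\[
\sum_{r,s}\frac{\lambda_r(A)\lambda_s(B)}{n(n-1)}(\xi_{rs}^2-1),
\]
with independent standard Gaussian $\xi_{rs}$.

\begin{theorem}[Expansion of the null distribution]\label{thm:main}
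Assume $H_0$, and let $p$ and $q$ depend on $n$ in any way.
\begin{itemize}
\item[(a)] For each fixed $j$, the function $F_j$ is well defined for $n$ large. It and its derivatives up to any fixed order are bounded uniformly in $x$ and $n$. For every $\epsilon>0$,
\[
\sup_x|P(\widehat M_n\le x)-F_0(x)|=O(n^{-1+\epsilon}).
\]
\item[(b)] If \textup{(G)} holds, then for every $k\ge1$,
\begin{equation}\label{eq:main}
\sup_x\big|P(\widehat M_n\le x)-F^{[k]}(x)\big|=O(n^{-k}).
\end{equation}
If both grids have $n_R\ge n^\gamma$, the implied constant and the threshold on $n$ depend only on $k$ and $\gamma$.
\end{itemize}
\end{theorem}

\begin{remark}
Part (a) contains \eqref{eq:SDH}. The cumulant of order $m\ge2$ of $F_0$ is
\[
2^{m-1}(m-1)!\,\tr(A^m)\tr(B^m)/\{n(n-1)\}^m.
\]
When $p,q$ are fixed and the grids converge weakly as in SDH, this converges to the corresponding cumulant of the limit in \eqref{eq:SDH}, and that limit is determined by its moments. The grids may converge arbitrarily slowly, which is why the $F_j$ are built from the actual grids.
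\end{remark}

For $\alpha\in(0,1)$, let $x^{[k]}_{1-\alpha}$ be any solution of $F^{[k]}(x)=1-\alpha$. One exists because $F^{[k]}$ is continuous with limits $0$ and $1$. Under (G), the test $\mathsf T^{[k]}_\alpha=1\{\widehat M_n>x^{[k]}_{1-\alpha}\}$ satisfies
\begin{equation}\label{eq:size}
P(\mathsf T^{[k]}_\alpha=1\mid H_0)=\alpha+O(n^{-k}),
\end{equation}
uniformly in $\alpha$ and in the marginal distributions. For fixed $\alpha$ the critical value stays bounded, since $F^{[k]}=F_0+O(1/n)$ and $F_0$ has bounded variance. The test is therefore consistent under the conditions of Theorem 3.2 of SDH, which give $\widehat M_n\to\infty$ under fixed alternatives.

For two scalar variables, \eqref{eq:main} fails for $k\ge5$, and the limit of accuracy can be determined exactly.

\begin{theorem}[The univariate case]\label{thm:uni}
Assume $H_0$ and $p=q=1$. Then
\[
\sup_x\big|P(\widehat M_n\le x)-F^{[4]}(x)\big|\le Cn^{-4},
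\qquad
\inf_{F\ \mathrm{continuous}}\ \sup_x\big|P(\widehat M_n\le x)-F(x)\big|\ge cn^{-4}.
\]
In particular, \eqref{eq:size} holds for $k\le4$.
\end{theorem}

\section{Theoretical analysis}\label{sec:theory}

In this section $A$, $B$ and $\ell$ are general sequences of real $n\times n$ matrices. We define $Q,R$ by \eqref{eq:QR}, put $W=Q(\Pi)+R(\Pi)$, and keep Definition \ref{def:terms}. Up to an additive constant, the double-indexed statistics in Theorem 4.1 of SDH have this form. We use three conditions.
\begin{itemize}
\item[(i)] $A$ and $B$ are positive semidefinite. All three matrices have zero row and column sums and uniformly bounded entries.
\item[(ii)] $\liminf_n\lambda_1(A)/n>0$, and $\liminf_n\lambda_r(B)/n>0$ for every $r$.
\item[(iii)] For a fixed integer $L\ge1$ and constants $\gamma>0$ and $K\ge1$, there are an integer $N\ge n^\gamma$, $3N$ distinct indices $\iota_l,\mu_u,\mu'_u$ $(l,u\in[N])$, and functions $g_u\in C^L[0,1]$ such that
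\[
A_{\iota_l\mu_u}-A_{\iota_l\mu'_u}=g_u(l/N),\qquad K^{-1}\le|g_1^{(L)}|\le K,\qquad |g_u^{(L)}-g_1^{(L)}|\le Ku/N.
\]
\end{itemize}
Condition (iii) replaces Cram\'er's condition. It asks that a small part of $A$ be obtained by evaluating smooth functions, with nonvanishing $L$th derivative, at equally spaced points.

\begin{theorem}\label{thm:gen}
Assume \textup{(i)} and \textup{(ii)}. Then the $F_j$ are well defined and bounded as in Theorem \ref{thm:main}(a). Suppose that $n^{1/24}\le T_n\le n^C$ and that $Ee^{\ii tW}$ is negligible uniformly over $n^{1/24}\le|t|\le T_n$. Then, for every $k$,
\[
\sup_x|P(W\le x)-F^{[k]}(x)|=O(n^{-k}+T_n^{-1}).
\]
One may always take $T_n=n^{1-\epsilon}$ with $0<\epsilon<1/2$. Under \textup{(iii)}, one may take $T_n=nN^{L-1/4}$.
\end{theorem}

The theorem rests on two propositions. Let $a_i$ and $b_j$ be the columns of $A^{1/2}$ and $B^{1/2}$. By (i), they have bounded norms and $\sum_ia_i=\sum_jb_j=0$. Put
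\[
z_{ij}=a_i\otimes b_j,\qquad S(x)=n^{-1/2}\sum_\alpha x_\alpha z_\alpha,
\]
so that $Q(x)-\|S(x)\|^2$ is a bounded constant.

\begin{proposition}[Low frequencies]\label{prop:low}
Under \textup{(i)}, $\|S(\Pi)\|$ and $W$ have bounded moments of every order. For $j\ge1$ and $t\in\R$,
\begin{equation}\label{eq:fjbound}
|f_j(t)|\le C_j|t|(1+|t|)^{6j}|f_0(t)|,
\end{equation}
and $f_j/f_0$ is a rational function without real poles. For every $J\ge1$,
\begin{equation}\label{eq:low}
\sup_{|t|\le n^{1/24}}\Big|Ee^{\ii tW}-\sum_{j<J}n^{-j}f_j(t)\Big|=O(n^{-J/2}).
\end{equation}
\end{proposition}

Higher frequencies are handled with disjoint transpositions. A \emph{design} of size $m$ is a list $(i_s,i'_s)_{s\in[2m]}$ of $4m$ distinct row indices, possibly random but independent of $\sigma$. The column indices $j_s=\sigma_{i_s}$ and $j'_s=\sigma_{i'_s}$ form a uniform sample without replacement, which is independent of the design. Put
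\[
w_s=(a_{i_s}-a_{i'_s})\otimes(b_{j_s}-b_{j'_s}).
\]
Let $\eta_1,\dots,\eta_m$ be independent of each other and of everything else, taking the values $-1,0,1$ with probabilities $1/4,1/2,1/4$. Define
\begin{equation}\label{eq:D}
D(\tau)=\inf E\prod_{s=1}^m\Big|\cos\Big(\tau\sum_{u=1}^m\eta_u\,w_s\cdot w_{m+u}\Big)\Big|,
\end{equation}
where the infimum is over designs of all sizes.

\begin{proposition}[High frequencies]\label{prop:high}
Assume \textup{(i)} and \textup{(ii)}, and let $0<\epsilon<1/2$.
\begin{itemize}
\item[(a)] $|Ee^{\ii tW}|^2\le D(t/n)$ for all $t$.
\item[(b)] $D(\tau)$ is negligible uniformly over $n^{-1+\epsilon}\le|\tau|\le n^{-\epsilon}$.
\item[(c)] Under \textup{(iii)}, it is negligible uniformly over $n^{-1+\epsilon}\le|\tau|\le N^{L-1/4}$.
\end{itemize}
\end{proposition}

Several of the tools are classical. Proposition \ref{prop:low} combines a transposition coupling, as in Bolthausen (1984) and Schneller (1989), with a cumulant expansion of the kind used by Barbour (1986). Bounds on joint cumulants of the entries of $\Pi$ also appear in F\'eray (2013). Parts (a) and (b) of Proposition \ref{prop:high} adapt the symmetrization of G\"otze (1979). Part (c) is the step that passes the order $1/n$. It applies differencing in the spirit of van der Corput (see Graham and Kolesnik, 1991) to a design concentrated on very few rows.

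For the statistic $\widehat M_n$, the distance from a point moving along one ray to a point on a non-collinear ray is analytic and is not a polynomial. Hence (iii) holds for every $L$, and Theorem \ref{thm:main} follows. On the real line the distance is piecewise linear, and Theorem \ref{thm:uni} needs further arithmetic arguments.

\section{Computational aspects}\label{sec:comp}

A product of entries of $\Pi$ has expectation $(n-r)!/n!$ if it involves $r$ distinct cells, no two in the same row or column, and has expectation zero otherwise. The coefficients of $\cK_m$ are therefore explicit rational functions of $n$. The first correction is
\[
\frac{f_1(t)}n=E\Big[\Big\{\Big(\frac{\cK_4}{24}+\frac{\cK_3^2}{72}\Big)e^{\ii tQ}+\frac{\cK_3}6\big(\ii tRe^{\ii tQ}\big)-\frac{t^2R^2}2e^{\ii tQ}\Big\}(G)\Big].
\]
All expectations in \eqref{eq:fj} are given by Wick's formula. For a standard Gaussian vector $\xi$, a real symmetric matrix $\Gamma$ and real vectors $y_l$, it states that
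\begin{equation}\label{eq:wick}
E\Big[e^{\ii t\xi^\top\Gamma\xi}\prod_ly_l^\top\xi\Big]=E\big[e^{\ii t\xi^\top\Gamma\xi}\big]\sum_{\text{pairings}}\ \prod_{\{l,l'\}}y_l^\top(I-2\ii t\Gamma)^{-1}y_{l'}.
\end{equation}
For fixed $j$, this expresses $f_j(t)$ as a sum of polynomially many terms, and $F^{[k]}$ follows by a one-dimensional Fourier inversion. The calculation uses only the grids. We have not tracked the constants in the error bounds.

\appendix

\section{Proofs}

The proofs in Section \ref{app:4} do not use those in Section \ref{app:3}. We often use the inequality $|\sin(x\pm y)|\le|\sin x|+|\sin y|$. We also use the following fact about sampling without replacement from $N$ objects. Given $O(m)$ earlier draws, the next few draws are within $O(m/N)$ in total variation of independent uniform draws.

\subsection{Proofs for Section \ref{sec:test}}\label{app:3}

\subsubsection{Proof of Proposition \ref{prop:rep}}

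By Proposition \ref{prop:free} and independence, we may take $d_{ij}=\|u_i-u_j\|$ and $e_{ij}=\|v_{\sigma_i}-v_{\sigma_j}\|$. The expression in braces in \eqref{eq:M} is bilinear in the off-diagonal entries of $d$ and $e$. Direct substitution shows that it vanishes if either array has the form $y_i+y_j$. We may therefore replace $d_{ij}$ by $-\frac{n-3}nA_{ij}$ and $e_{ij}$ by $-B_{\sigma_i\sigma_j}$. The off-diagonal row sums of $A$ are $-A_{ii}$, and likewise for $B$. This gives
\[
\frac1n\Big\{\sum_{i,j}A_{ij}B_{\sigma_i\sigma_j}-\frac n{n-2}\sum_iA_{ii}B_{\sigma_i\sigma_i}+\frac{\tr A\,\tr B}{(n-1)(n-2)}\Big\}.
\]
Centering the two diagonals turns this into $Q(\Pi)+R(\Pi)$. \qed

\subsubsection{Proof of Theorem \ref{thm:main}}

We verify the conditions of Theorem \ref{thm:gen}.

\medskip\noindent\textbf{Step I: conditions (i) and (ii).}
The entries are bounded because the grids lie in unit balls, and the row and column sums vanish by construction. Recall that $\|z\|=(2\sqrt\pi)^{-1}\int_0^\infty(1-e^{-s\|z\|^2})s^{-3/2}ds$. Also, the kernel $e^{2s\,v\cdot v'}-1$ is positive semidefinite, by its power series. Hence, whenever $\sum_iy_i=0$,
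\begin{equation}\label{eq:dom}
y^\top By=\frac1{2\sqrt\pi}\int_0^\infty\sum_{i,j}y_iy_je^{-s\|v_i-v_j\|^2}\frac{ds}{s^{3/2}}
\ \ge\ c\int_1^2\Big(\sum_iy_ie^{-s\|v_i\|^2}\Big)^2ds.
\end{equation}
The same holds for $A$, which proves (i).

Let $\rho_n$ be the norm of a uniformly chosen grid point. Since $n_R\to\infty$ and $n_0/n\le1/n_R$, it converges in law to a uniform variable $\rho$ on $[0,1]$. For $g$ in the span of $x,x^2,\dots,x^r$, take $y_i=g(\|v_i\|)-Eg(\rho_n)$. Then
\[
n^{-1}\|y\|^2=\operatorname{Var}g(\rho_n),\qquad
n^{-2}y^\top By\ge c\int_1^2\operatorname{Cov}\big(g(\rho_n),e^{-s\rho_n^2}\big)^2ds.
\]
The two right-hand sides are quadratic forms in $g$, and they converge to the same forms with $\rho$ in place of $\rho_n$. Both limits are positive definite. For the second, suppose the covariance vanishes for $s\in[1,2]$. By analyticity it vanishes for all $s$. Then $g(\rho)-Eg(\rho)$ is orthogonal to all polynomials in $\rho^2$, so $g=0$. The Courant--Fischer theorem now gives $\liminf\lambda_r(B)/n>0$. The same argument applies to $A$, which proves (ii) and part (a).

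\medskip\noindent\textbf{Step II: condition (iii).}
Assume (G) and fix $L\ge2$. Put
\[
\phi(x,s)=\|xr_1-sr_2\|=(x^2-2xs\,r_1\cdot r_2+s^2)^{1/2},\qquad x\in[0,\tfrac14],\ s\in[\tfrac34,1].
\]
Each derivative of $\phi$ is bounded uniformly in the rays. The analytic function $\phi(\cdot,1)$ is not a polynomial, because its square has two distinct complex roots. By compactness in $r_1\cdot r_2\in[-1+\gamma,1-\gamma]$, there is $c_0=c_0(L,\gamma)>0$ such that $|\partial_x^L\phi(x,1)|\ge c_0$ on some interval $I\subset[0,1/4]$ of length $c_0$.

Let $h=1/(n_R+1)$. Choose integers $l_0$ and $N\ge c_0/(2h)$ with $[l_0h,(l_0+N)h]\subset I$. Let $\iota_l$, $\mu_u$ and $\mu'_u$ index the grid points
\[
(l_0+l)h\,r_1,\qquad (1-uh)\,r_2,\qquad (1-uh)\,r_1,
\]
respectively. These points are distinct. With $x=(l_0+l)h$ and $s=1-uh$,
\[
A_{\iota_l\mu_u}-A_{\iota_l\mu'_u}=\tfrac n{n-3}\{s-x-\phi(x,s)\}+\text{a constant depending only on }u.
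\]
This equals $g_u(l/N)$ for a smooth function with
\[
g_u^{(L)}(y)=-\tfrac n{n-3}(Nh)^L(\partial_x^L\phi)(l_0h+Nhy,\,1-uh).
\]
Since $c_0/2\le Nh\le1/4$, condition (iii) holds with $N\ge n^{\gamma/2}$. Choosing $L$ so large that $nN^{L-1/4}\ge n^k$ proves \eqref{eq:main}. No constant above involves $p$ or $q$, and the rays enter only through $\gamma$. This gives the last assertion. \qed

\subsubsection{Proof of Theorem \ref{thm:uni}}

Put $h=1/(n_R+1)$ and $c_n=n/(n-3)$. Label the grid point $hx$ by the integer $x$, and let $\psi(x)=\sum_{x'}|x-x'|$, the sum being over the labels. Then
\begin{equation}\label{eq:psi}
\psi(x+1)-\psi(x)=2x+n_0\qquad(1\le x<n_R),
\end{equation}
and by \eqref{eq:M},
\begin{equation}\label{eq:lattice}
W=\frac{h^2}{n-3}\Big\{\sum_{x,x'}|x-x'|\,|\sigma_x-\sigma_{x'}|-\frac2{n-2}\sum_x\psi(x)\psi(\sigma_x)\Big\}+\text{constant}.
\end{equation}
The first sum is an even integer. So $W$ lies in a translate of $2h^2\{(n-2)(n-3)\}^{-1}\Z$, a lattice whose span is of order $n^{-4}$. Since $EW^2\le C$, some atom has mass at least $cn^{-4}$. A continuous function misses the distribution function by at least half of this jump, which proves the lower bound.

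For the upper bound, observe that $(b_y-b_{y'})\cdot(b_v-b_{v'})$ is $2h$ times the signed length of the overlap of the oriented intervals $[y',y]$ and $[v',v]$. The same holds for the $a_x$, with $2c_nh$ in place of $2h$. Hence $w_s\cdot w_u\in4c_nh^2\Z$, and $D$ has period
\[
\tau_0=\pi/(4c_nh^2)\asymp n^2.
\]
Conditions (i) and (ii) were verified above. By Theorem \ref{thm:gen}, it suffices to show that $Ee^{\ii tW}$ is negligible for $n^{1/24}\le|t|\le n^2\tau_0/20$.

We use the following fact. If $|\theta|\le\pi/2$, $\omega\in\R$ and $N'\ge2$, then
\begin{equation}\label{eq:linear}
|\sin(\theta v+\omega)|\ge c\min(1,N'|\theta|)\quad\text{for at least $N'/4$ values }v\in[N'].
\end{equation}
To see this, let $v_0$ be the largest integer with $v_0\le N'/2$ and $v_0|\theta|\le\pi/2$. Then $|\sin\theta v_0|\ge c\min(1,N'|\theta|)$. For each $v\le N'-v_0$, the sine in \eqref{eq:linear} has modulus at least $|\sin\theta v_0|/2$ at $v$ or at $v+v_0$.

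\medskip\noindent\textbf{Step I: away from the multiples of $\tau_0$.}
Let $N=\lfloor n_R/2\rfloor$, $\iota_l=l$ and $\mu_u=-\mu'_u=n_R+1-u$. Then (iii) holds with $L=1$ and $g'_u=2c_nhN$. By Proposition \ref{prop:high}(c), $D(\tau)$ is negligible for $n^{-23/24}\le|\tau|\le N^{3/4}$.

Next let $N^{3/4}\le|\tau|\le\tau_0/2$. Then $\theta=\pi\tau/\tau_0$ satisfies $cn^{-5/4}\le|\theta|\le\pi/2$. Take $m=\lfloor n^{2/3}\rfloor$ and the design
\[
(i_s,i'_s)=(4s+2,4s),\qquad(i_{m+s},i'_{m+s})=(4s+3,4s+1),\qquad s\in[m].
\]
The $s$th factor in \eqref{eq:D} is $|\cos(\theta\eta_sO_s)|$, where $O_s$ is the signed overlap of $[j'_s,j_s]$ and $[j'_{m+s},j_{m+s}]$.

For independent uniform columns, $P(O_s=v)\ge c/n$ for each integer $1\le v\le n_R/4$. Indeed, it suffices that $j'_s<0$, $1\le j'_{m+s}\le n_R/4$, $j_s=j'_{m+s}+v$ and $j_{m+s}>n_R/2$. By \eqref{eq:linear}, given the variables in the earlier factors, $|\sin(\theta\eta_sO_s)|\ge cn^{-1/4}$ with probability at least $c-O(m/n)$. Hence $D(\tau)\le(1-cn^{-1/2})^m$, which is negligible.

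By periodicity and Proposition \ref{prop:high}(a), $Ee^{\ii tW}$ is negligible whenever $t$ is at distance at least $n^{1/24}$ from $n\tau_0\Z$.

\medskip\noindent\textbf{Step II: near the nonzero multiples.}
It remains to treat $t=jn\tau_0+t'$ with $|t'|\le n^{1/24}$ and $1\le|j|\le(n-2)/16$. Put $\omega_x=j\pi(2x+n_0)/(n-2)$. Apply \eqref{eq:linear} with $x=2v$ and $\theta=8\pi j/(n-2)$. It provides a set $\mathcal X$ of $m=\lfloor\sqrt n\rfloor$ even labels in $[2,n_R-1]$ on which $|\sin2\omega_x|\ge c$.

For each $x\in\mathcal X$, exchange $\sigma_x$ and $\sigma_{x+1}$ independently with probability $1/2$. This preserves the law of $\sigma$. The vectors $a_{x+1}-a_x$ are mutually orthogonal, so the effects of the exchanges on $W$ add up. If $\Delta_x$ is the effect of the exchange at $x$, then
\begin{equation}\label{eq:prod}
|Ee^{\ii tW}|\le E\prod_{x\in\mathcal X}|\cos(t\Delta_x/2)|.
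\end{equation}
We have $|\Delta_x|\le C(1+\|S(\Pi)\|)/\sqrt n$. Outside the event $\|S(\Pi)\|>n^{1/4}$, which has negligible probability, $t'\Delta_x=o(1)$ uniformly. There, \eqref{eq:psi} and \eqref{eq:lattice} give
\[
2t\Delta_x\equiv-\omega_x\{\psi(\sigma_x)-\psi(\sigma_{x+1})\}+o(1)\pmod\pi.
\]

For $1\le y\le n_R-2$, the second difference $\psi(y+2)-2\psi(y+1)+\psi(y)$ equals $2$. So, for every $y'$, at least one of the three numbers
\[
\big|\sin\big(\omega_x\{\psi(y+v)-\psi(y')\}\big)\big|,\qquad v=0,1,2,
\]
is at least $|\sin2\omega_x|/4$. Expose the pairs $(\sigma_x,\sigma_{x+1})$ one at a time. Each satisfies $|\sin(\omega_x\{\psi(\sigma_x)-\psi(\sigma_{x+1})\})|\ge c$ with conditional probability at least $c$. Thus at least $cm$ of them do so, except with probability $e^{-cm}$. For these pairs, $|\sin(t\Delta_x/2)|\ge|\sin(2t\Delta_x)|/4\ge c$. Hence \eqref{eq:prod} is negligible. \qed

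\subsection{Proofs for Section \ref{sec:theory}}\label{app:4}

\subsubsection{Proof of Proposition \ref{prop:low}}

We first prove two lemmas about the matrix $\Pi$.

\begin{lemma}\label{lem:cum}
For every $J\ge1$, every cell $\alpha$ and every smooth $g$,
\[
\Big|E[\Pi_\alpha g(\Pi)]-\sum_{l<J}\frac1{l!}\sum_{\beta_1,\dots,\beta_l}\kappa(\Pi_\alpha,\Pi_{\beta_1},\dots,\Pi_{\beta_l})\,E\,\partial_{\beta_1}\cdots\partial_{\beta_l}g(\Pi)\Big|\le\frac{C_J}n|g|_J.
\]
Moreover, the absolute values of the coefficients of $\cK_m$ sum to at most $C_mn$.
\end{lemma}

\begin{proof}
A partial matching $\mathcal A$ is a set of cells in distinct rows and columns. Let $E_{\mathcal A}$ be the event that $\Pi$ equals one on $\mathcal A$. We claim that, if $|\mathcal A|\le r$ and $J\ge0$, then
\begin{equation}\label{eq:claim}
\big|E[g(\Pi)\mid E_{\mathcal A}]-E[(\mathcal Tg)(\Pi)]\big|\le C_{r,J}|g|_J\quad\text{for all }g.
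\end{equation}
Here $\mathcal T=\mathcal T_{\mathcal A,J}$ is a differential operator of order less than $J$, with constant coefficients whose absolute values sum to at most $C_{r,J}$. We use induction on $J$, for all $r$ at once. For $J=0$, take $\mathcal T=0$.

Let $J\ge1$. Go through the cells $(i,j)$ of $\mathcal A$ in a fixed order, each time moving the value $j$ to position $i$ by a transposition. This turns $\Pi$ into a matrix $\Pi+\Delta$ that has the conditional law given $E_{\mathcal A}$, and $\sum_\beta|\Delta_\beta|\le4r$. Let $\mathcal B$ be the set of cells where $\Pi$ equals one and that share a row or column with a cell of $\mathcal A$. Then $|\mathcal B|\le2r$, and $\Delta=\Delta^{\mathcal B}$ depends only on $\mathcal B$. The events $E_{\mathcal B}$, over the possible values of $\mathcal B$, partition the sample space. Taylor's formula gives
\[
E[g(\Pi)\mid E_{\mathcal A}]=Eg(\Pi)+\sum_{\mathcal B}P(E_{\mathcal B})\sum_{l=1}^{J-1}\frac1{l!}E\big[(\Delta^{\mathcal B}\cdot\partial)^lg(\Pi)\mid E_{\mathcal B}\big]+O\big((4r)^J|g|_J\big).
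\]
Apply the induction hypothesis with $(2r,J-l)$ to each conditional expectation on the right. This proves \eqref{eq:claim}.

Now take $\mathcal A=\{\alpha\}$, so that $P(E_{\mathcal A})=1/n$. To identify $\mathcal T$, let $g(x)=e^{\ii\zeta\cdot x}$ and let $\zeta\to0$ with $n$ fixed. By \eqref{eq:claim}, the symbol of $\mathcal T$ agrees up to $O(\|\zeta\|^J)$ with
\[
n\,E[\Pi_\alpha e^{\ii\zeta\cdot\Pi}]\big/Ee^{\ii\zeta\cdot\Pi}.
\]
This is $n$ times a partial derivative of the cumulant generating function at $\ii\zeta$. So the coefficients of $\mathcal T$, written symmetrically, are $n\kappa(\Pi_\alpha,\Pi_{\beta_1},\dots,\Pi_{\beta_l})/l!$. This proves the first assertion. Summing the bound on the coefficients over the $n^2$ cells $\alpha$ proves the second.
\end{proof}

The operator $\cP_a$ is a fixed linear combination of products $\cK_{m_1}\cdots\cK_{m_r}$ with $r\le a$. Such a product has order $a+2r$. By the lemma, the absolute values of its coefficients sum to $O(n^r)$. Write $\bar\Pi=\Pi-E\Pi$.

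\begin{lemma}\label{lem:smooth}
If $g$ and its derivatives of every order are bounded, then for every $J\ge1$,
\[
\Big|Eg(\bar\Pi)-\sum_{a<J}E(\cP_ag)(G)\Big|\le C_J\max_{1\le r\le J}n^r|g|_{J+2r}.
\]
\end{lemma}

\begin{proof}
Take $G$ independent of $\Pi$, and put $Z_u=u\bar\Pi+\sqrt{1-u^2}\,G$. For $0<u<1$, Gaussian integration by parts gives
\[
\frac d{du}Eg(Z_u)=\sum_\alpha E[\bar\Pi_\alpha\,\partial_\alpha g(Z_u)]-uE(\cK_2g)(Z_u).
\]
Apply Lemma \ref{lem:cum} conditionally on $G$. The terms of order two cancel, and for each $M\ge2$,
\begin{equation}\label{eq:deriv}
\frac d{du}Eg(Z_u)=\sum_{m=3}^M\frac{u^{m-1}}{(m-1)!}E(\cK_mg)(Z_u)+O(n|g|_{M+1}).
\end{equation}
Let $\cP_{a,u}$ be the coefficient of $z^a$ in $\exp\{\sum_{m\ge3}(1-u^m)z^{m-2}\cK_m/m!\}$. Then
\begin{equation}\label{eq:Pu}
\frac d{du}\cP_{a,u}=-\sum_{m=3}^{a+2}\frac{u^{m-1}}{(m-1)!}\cK_m\cP_{a-m+2,u}.
\end{equation}
The function $U(u)=\sum_{a<J}E(\cP_{a,u}g)(Z_u)$ is continuous on $[0,1]$, and the difference to be bounded is $U(1)-U(0)$. Differentiate $U$, applying \eqref{eq:deriv} to $\cP_{a,u}g$ with $M=J-a+1$. The main terms cancel exactly against those from \eqref{eq:Pu}. Therefore
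\[
|U'(u)|\le C\sum_{a<J}n\,|\cP_{a,u}g|_{J-a+2}\le C\max_{0\le r<J}n^{r+1}|g|_{J+2r+2}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:low}]
Put $S'=\sqrt n\,R$ and
\[
V(x)=(S(x),S'(x))=n^{-1/2}\sum_\alpha x_\alpha(z_\alpha,\ell_\alpha).
\]
By (i), $V(\Pi)=V(\bar\Pi)$. Express joint moments of $\bar\Pi$ through cumulants. Only partitions without singletons contribute, so Lemma \ref{lem:cum} gives
\[
E\|V(\Pi)\|^{2r}\le C_rn^{-r}\sum_{\alpha_1,\dots,\alpha_{2r}}|E\,\bar\Pi_{\alpha_1}\cdots\bar\Pi_{\alpha_{2r}}|\le C'_r.
\]
This proves the moment assertion. The Gaussian vector $V(G)$ has the same covariance, so its norm also has bounded moments.

Next, note that
\[
\partial_\alpha Q=2n^{-1/2}z_\alpha\cdot S,\qquad\partial_\alpha(z_\beta\cdot S)=n^{-1/2}z_\alpha\cdot z_\beta,\qquad\partial_\alpha S'=n^{-1/2}\ell_\alpha.
\]
Hence $\cP_a\{(\ii tR)^be^{\ii tQ}\}$ is $e^{\ii tQ}$ times a polynomial of bounded degree in $t$, $S'$ and the $z_\alpha\cdot S$. The absolute values of its coefficients sum to $O(n^{-(a+b)/2})$. If $a+b\ge1$, the power of $t$ in each monomial lies between $1$ and $3a+b$. At $G$, the linear forms $S'$ and $z_\alpha\cdot S$ have bounded variances. Since $\|(I-2\ii t\Gamma)^{-1}\|\le1$, formula \eqref{eq:wick} proves \eqref{eq:fjbound} and the assertion on $f_j/f_0$. Also, $Q$ is even, $R$ is odd, and the orders occurring in $\cP_a$ have the parity of $a$. So the expectation at $G$ vanishes when $a+b$ is odd.

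Finally, let $|t|\le n^{1/24}$. Taylor's formula gives
\[
Ee^{\ii tW}=\sum_{b<2J}\frac1{b!}E\big[\{(\ii tR)^be^{\ii tQ}\}(\bar\Pi)\big]+O(n^{-J/2}).
\]
Let $\chi$ be a smooth function equal to one on $[0,1]$ and to zero on $[2,\infty)$, and put
\[
g_b=\chi(n^{-1/12}\|V\|^2)\,(\ii tR)^be^{\ii tQ}.
\]
On the support of $g_b$ we have $|t|\,\|V\|\le Cn^{1/12}$. Hence $|g_b|_l\le C\delta^{\,l+b}$ with $\delta=n^{-5/12}$. Apply Lemma \ref{lem:smooth} to $g_b$ with $2J-b$ terms. The error is at most
\[
C\max_{r\le2J}n^r\delta^{2J+2r}=C(n\delta^3)^{2J}=Cn^{-J/2}.
\]
Inserting the cutoff at $\bar\Pi$ and removing it at $G$ cause negligible errors. Indeed, the event $\|V\|>n^{1/24}$ has negligible probability in both cases, and all integrands are bounded by polynomials in $n$ and $\|V\|$. Collecting the terms with $a+b=2j$ proves \eqref{eq:low}.
\end{proof}

\subsubsection{Proof of Proposition \ref{prop:high}}

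\begin{lemma}\label{lem:small}
Let $n^a\le m\le n/\log n$ for a fixed $a>0$. For $s\in[2m]$, let either $y_s=w_s$ with a uniformly random design, or $y_s=b_{j_s}-b_{j'_s}$ with any design. Put $M=[y_s\cdot y_{m+u}]_{s,u\in[m]}$. Then
\[
P\Big(\max_s|(M\eta)_s|>\sqrt m\log n\Big)=O(n^{-\infty}).
\]
Moreover, for every $r$ and uniformly over $0<\theta\le(\sqrt m\log n)^{-1}$,
\[
E\exp(-\theta^2\|M\eta\|^2/2)\le C_r(\theta m)^{-r}+O(n^{-\infty}).
\]
\end{lemma}

\begin{proof}
The entries of $M$ are bounded, so the first assertion is Hoeffding's inequality.

Let $\Sigma_a=n^{-1}\sum_ia_ia_i^\top$ and $\Sigma_b=n^{-1}\sum_jb_jb_j^\top$. Under sampling with replacement, $\Sigma=Ey_sy_s^\top$ equals $4\Sigma_a\otimes\Sigma_b$ in the first case and $2\Sigma_b$ in the second. By (ii), $\lambda_r(\Sigma)\ge c_r$. Without replacement, the conditional expectation of $y_sy_s^\top$ given the earlier indices is $\Sigma+O(m/n)$ in Frobenius norm.

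Let $Y_1$ have columns $y_1,\dots,y_m$, and let $Y_2$ have the remaining ones. A sum of $m$ Hilbert-space martingale differences of norm at most $C$ has norm exceeding $x$ with probability at most $2e^{-x^2/(2mC^2)}$ (Pinelis, 1994, Theorem 3.5). So, with negligible failure probability, both $Y_1Y_1^\top/m$ and $Y_2Y_2^\top/m$ are within $O(m/n+m^{-1/4})=o(1)$ of $\Sigma$. Since $Y_1MY_2^\top=(Y_1Y_1^\top)(Y_2Y_2^\top)$ and $\|Y_1\|\,\|Y_2\|\le Cm$, we then have
\[
\mathrm s_r(M)\ge cm\{\lambda_r(\Sigma)^2-o(1)\}\ge c'_rm.
\]

Condition on such an $M$, and let $\xi$ be a standard Gaussian vector in $\R^m$. Then
\[
E\exp(-\theta^2\|M\eta\|^2/2)=Ee^{\ii\theta\,\xi\cdot M\eta}=E\prod_u\cos^2\big(\theta(M^\top\xi)_u/2\big).
\]
Each $\theta(M^\top\xi)_u$ has variance $O(1/\log^2n)$. So all of them lie in $[-\pi,\pi]$, except with negligible probability. Since $\cos x\le e^{-x^2/2}$ for $|x|\le\pi/2$, the last display is at most
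\[
Ee^{-\theta^2\|M^\top\xi\|^2/4}+O(n^{-\infty})=\det(I+\theta^2MM^\top/2)^{-1/2}+O(n^{-\infty}).
\]
The bound on $\mathrm s_r(M)$ completes the proof.
\end{proof}

\begin{lemma}\label{lem:diff}
Let $N\ge2L$, $K\ge1$ and $0<\Lambda\le N^L/K$. Suppose that $g\in C^L[0,1]$ satisfies $\Lambda/K\le|g^{(L)}|\le K\Lambda$. Then, for $l,l'$ independent and uniform on $[N]$,
\[
E\sin^2\{g(l/N)-g(l'/N)\}\ge c_{K,L}\min(1,\Lambda^2).
\]
\end{lemma}

\begin{proof}
Let $h\ge1$ be the largest integer with $h\le N/(2L)$ and $K\Lambda(h/N)^L\le1$. By maximality, $\Lambda(h/N)^L\ge c\min(1,\Lambda)$. For $l\le N-Lh$, consider the $L$th difference
\[
\Delta_l=\sum_{v=0}^L(-1)^{L-v}\binom Lv\Big\{g\Big(\frac{l+vh}N\Big)-g\Big(\frac{l'}N\Big)\Big\}.
\]
It equals $(h/N)^L$ times a value of $g^{(L)}$. Thus $c\min(1,\Lambda)\le|\Delta_l|\le1$, and
\[
c\min(1,\Lambda)\le|\sin\Delta_l|\le\sum_{v=0}^L\binom Lv\Big|\sin\Big\{g\Big(\frac{l+vh}N\Big)-g\Big(\frac{l'}N\Big)\Big\}\Big|.
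\]
Square this inequality, and average over $l'$ and over the at least $N/2$ admissible values of $l$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:high}]
(a) Fix a design and put $\tau=t/n$. Let $\varepsilon_1,\dots,\varepsilon_{2m}$ be independent fair bits, and exchange $\sigma_{i_s}$ and $\sigma_{i'_s}$ whenever $\varepsilon_s=1$. The new permutation is uniform, and $\sqrt n\,S$ changes by $-\sum_s\varepsilon_sw_s$. Given $\sigma$ and the design, the new value of $tW$ is
\[
\phi_1(\varepsilon^{(1)})+\phi_2(\varepsilon^{(2)})+2\tau\,\varepsilon^{(1)}\cdot M\varepsilon^{(2)},\qquad M=[w_s\cdot w_{m+u}],
\]
where $\varepsilon^{(1)},\varepsilon^{(2)}$ are the two halves of $\varepsilon$ and $\phi_1,\phi_2$ are real functions. Apply the Cauchy--Schwarz inequality in $\varepsilon^{(1)}$, and expand the square using an independent copy of $\varepsilon^{(2)}$. The difference of the two copies has the law of $\eta$. So the squared modulus of the conditional characteristic function is at most
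\[
E_\eta\big|E_{\varepsilon^{(1)}}e^{2\ii\tau\,\varepsilon^{(1)}\cdot M\eta}\big|=E_\eta\prod_s|\cos(\tau(M\eta)_s)|.
\]
Jensen's inequality gives (a).

(b) Take a uniformly random design of size $m=\lfloor\min\{n/\log n,(\tau\log n)^{-2}\}\rfloor$. By Lemma \ref{lem:small}, all the angles $\tau(M\eta)_s$ lie in $[-1,1]$, except with negligible probability. When they do, the product of cosines is at most $\exp(-\tau^2\|M\eta\|^2/2)$. The same lemma yields
\[
D(\tau)\le C_r(|\tau|m)^{-r}+O(n^{-\infty}).
\]
Since $|\tau|m\ge cn^\epsilon/\log^2n$ and $r$ is arbitrary, (b) follows.

(c) In view of (b), used with a smaller $\epsilon$ if necessary, we may assume that
\[
N^{-1/50}\le|\tau|\le N^{L-1/4}.
\]
Let $m=\lfloor N^{1/4}\rfloor$. Take $(i_{m+u},i'_{m+u})=(\mu_u,\mu'_u)$ for $u\in[m]$. Take $(i_s,i'_s)=(\iota_{l_s},\iota_{l'_s})$ for $s\in[m]$, where the $l_s,l'_s$ are sampled without replacement from $[N]$. Put
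\[
M_{su}=(b_{j_s}-b_{j'_s})\cdot(b_{j_{m+u}}-b_{j'_{m+u}}),\qquad\rho=M\eta,\qquad\Phi_s=\tau\sum_{u=1}^mM_{su}\eta_ug_u.
\]
By (iii), the $s$th angle in \eqref{eq:D} is exactly $\Phi_s(l_s/N)-\Phi_s(l'_s/N)$.

Lemma \ref{lem:small} with $\theta=m^{-3/4}$ and Markov's inequality give, for every $r$,
\[
P(\|\rho\|^2\le m^{3/2})\le C_rm^{-r/4}+O(n^{-\infty}).
\]
So, with negligible failure probability, $\|\rho\|^2>m^{3/2}$ and $\max_s|\rho_s|\le\sqrt m\log n$. Call $s$ \emph{good} if $|\rho_s|\ge1$. On this event the number of good indices is at least
\[
\frac{m^{3/2}-m}{m\log^2n}\ge m^{1/3}.
\]

Condition on the column indices and on $\eta$, within this event. The $l_s,l'_s$ are independent of these variables and keep their law. By (iii),
\[
\Phi_s^{(L)}=\tau\big\{\rho_sg_1^{(L)}+O(m^2/N)\big\}.
\]
For good $s$, it follows that $\Lambda_s/(2K)\le|\Phi_s^{(L)}|\le2K\Lambda_s$, where
\[
N^{-1/50}\le\Lambda_s:=|\tau\rho_s|\le N^{L-1/8}\log n=o(N^L).
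\]
Apply Lemma \ref{lem:diff} and the inequality $|\cos x|\le1-\frac12\sin^2x$. Given the earlier pairs $(l_{s'},l'_{s'})$, each good factor has conditional expectation at most
\[
1-cN^{-1/25}+O(m/N)\le1-c'N^{-1/25}.
\]
The other factors are at most one. Therefore
\[
D(\tau)\le\exp(-cN^{1/12-1/25})+O(n^{-\infty}),
\]
which is negligible because $N\ge n^\gamma$.
\end{proof}

\subsubsection{Proof of Theorem \ref{thm:gen}}

By (ii), for every $r$ and all large $n$,
\begin{equation}\label{eq:decay}
|f_0(t)|=\prod_{a,b}\Big\{1+\frac{4t^2\lambda_a(A)^2\lambda_b(B)^2}{n^2(n-1)^2}\Big\}^{-1/4}\le C_r(1+|t|)^{-r}.
\end{equation}
The ratio $f_0'/f_0$ is bounded. With Proposition \ref{prop:low}, this shows that $f_j$ and $f_j'$ are square integrable for large $n$. So $f_j$ is the Fourier transform of an integrable function, which is real because $f_j(-t)=\overline{f_j(t)}$. Thus $F_j$ exists and has bounded variation.

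For $j\ge1$ we have $F_j(\infty)=f_j(0)=0$, and Fourier inversion gives $|F_j|\le\int|f_j(t)/t|\,dt$. For $j\ge0$ and $l\ge1$, it gives $|F_j^{(l)}|\le\int|t|^{l-1}|f_j(t)|\,dt$. These integrals are bounded by \eqref{eq:fjbound} and \eqref{eq:decay}.

Put $J=2k+2$. The function $F^{[J]}$ has bounded variation, limits $0$ and $1$, and a uniformly bounded derivative. For such a function, Esseen's smoothing inequality (Petrov, 1975, Chapter V, Theorem 2) states that
\[
\sup_x|P(W\le x)-F^{[J]}(x)|\le C\int_{-T_n}^{T_n}\Big|Ee^{\ii tW}-\sum_{j<J}n^{-j}f_j(t)\Big|\frac{dt}{|t|}+\frac C{T_n}.
\]
On $|t|\le n^{-k}$ the integrand is bounded, by \eqref{eq:fjbound} and the moment bounds. This range contributes $O(n^{-k})$. The range $n^{-k}\le|t|\le n^{1/24}$ contributes $O(n^{-k-1}\log n)$, by \eqref{eq:low}. The remaining range is negligible, by the hypothesis on $Ee^{\ii tW}$ and by \eqref{eq:fjbound} and \eqref{eq:decay}. Since $F^{[J]}-F^{[k]}=O(n^{-k})$ uniformly, the stated bound follows. The two choices of $T_n$ are justified by Proposition \ref{prop:high}. \qed

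\section*{References}
{\small
\begin{description}\setlength{\itemsep}{0pt}
\item[] Barbour, A.~D. (1986). Asymptotic expansions based on smooth functions in the central limit theorem. \emph{Probab. Theory Related Fields} 72, 289--303.
\item[] Bentkus, V. and G\"otze, F. (1999). Optimal bounds in non-Gaussian limit theorems for $U$-statistics. \emph{Ann. Probab.} 27, 454--521.
\item[] Bickel, P.~J. and van Zwet, W.~R. (1978). Asymptotic expansions for the power of distribution-free tests in the two-sample problem. \emph{Ann. Statist.} 6, 937--1004.
\item[] Bolthausen, E. (1984). An estimate of the remainder in a combinatorial central limit theorem. \emph{Z. Wahrsch. Verw. Gebiete} 66, 379--386.
\item[] Bolthausen, E. and G\"otze, F. (1993). The rate of convergence for multivariate sampling statistics. \emph{Ann. Statist.} 21, 1692--1710.
\item[] Deb, N. and Sen, B. (2023). Multivariate rank-based distribution-free nonparametric testing using measure transportation. \emph{J. Amer. Statist. Assoc.} 118, 192--207.
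\item[] Does, R.~J.~M.~M. (1983). An Edgeworth expansion for simple linear rank statistics under the null-hypothesis. \emph{Ann. Statist.} 11, 607--624.
\item[] Edelmann, D. (2026). Approximating the null distribution of generalized distance covariance. arXiv:2608.23793.
\item[] F\'eray, V. (2013). Asymptotic behavior of some statistics in Ewens random permutations. \emph{Electron. J. Probab.} 18, no.~76.
\item[] G\"otze, F. (1979). Asymptotic expansions for bivariate von Mises functionals. \emph{Z. Wahrsch. Verw. Gebiete} 50, 333--355.
\item[] Graham, S.~W. and Kolesnik, G. (1991). \emph{Van der Corput's Method of Exponential Sums}. Cambridge University Press.
\item[] Hallin, M., del Barrio, E., Cuesta-Albertos, J. and Matr\'an, C. (2021). Distribution and quantile functions, ranks and signs in dimension $d$: a measure transportation approach. \emph{Ann. Statist.} 49, 1139--1165.
\item[] Huo, X. and Sz\'ekely, G.~J. (2016). Fast computing for distance covariance. \emph{Technometrics} 58, 435--447.
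\item[] Liu, C., Liu, S.-H., Shao, Q.-M., Shi, H. and Xu, J.-Y. (2026). Berry--Esseen bounds for degenerate U-statistics. arXiv:2612.30656.
\item[] Liu, S.-H., Shao, Q.-M. and Xu, J.-Y. (2026). Cram\'er-type moderate deviation for double index permutation statistics. arXiv:2603.25459.
\item[] Petrov, V.~V. (1975). \emph{Sums of Independent Random Variables}. Springer.
\item[] Pinelis, I. (1994). Optimum bounds for the distributions of martingales in Banach spaces. \emph{Ann. Probab.} 22, 1679--1706.
\item[] Schneller, W. (1989). Edgeworth expansions for linear rank statistics. \emph{Ann. Statist.} 17, 1103--1123.
\item[] Shi, H., Drton, M. and Han, F. (2022). Distribution-free consistent independence tests via center-outward ranks and signs. \emph{J. Amer. Statist. Assoc.} 117, 395--410. Statement numbers refer to arXiv:1909.10024.
\item[] Shi, H., Hallin, M., Drton, M. and Han, F. (2022). On universally consistent and fully distribution-free rank tests of vector independence. \emph{Ann. Statist.} 50, 1933--1959.
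\item[] Sz\'ekely, G.~J., Rizzo, M.~L. and Bakirov, N.~K. (2007). Measuring and testing dependence by correlation of distances. \emph{Ann. Statist.} 35, 2769--2794.
\item[] Zhao, L., Bai, Z., Chao, C.-C. and Liang, W.-Q. (1997). Error bound in a central limit theorem of double-indexed permutation statistics. \emph{Ann. Statist.} 25, 2210--2227.
\item[] Zou, M., Xu, J., Ding, P. and Han, F. (2026). Decoupling and randomization for double-indexed permutation statistics. arXiv:2601.20018.
\end{description}}

\end{document}
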